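\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\A{\mathcal A}
\def\Pac{\mathcal P_2^{\rm ac}}
\def\Tan{{\rm Tan}}
\def\Id{{\rm Id}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{A classification of finite-dimensional rotation-invariant\\ dictionaries of densities for the Wasserstein metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein-type interpolation of mixtures relies on a dictionary of atoms that contains the geodesics between its elements. We study such dictionaries for the $2$-Wasserstein metric on $\R^d$, $d\ge2$, when they consist of absolutely continuous measures, have finite Hausdorff dimension, and are stable under rotations. If each density is positive exactly on a connected open set, up to a null set, we prove that there are only two possibilities: the atoms are translates of radial measures, or they are elliptical with a common generator. No smoothness of the densities, of the transport maps or of the dictionary is assumed. Without connectedness, we show that all atoms are images of one radial atom by maps that are affine on each sphere. This yields a characterization of elliptical laws: among densities with finite second moment and connected open positivity set, they are the only ones whose rotations lie in a finite-dimensional geodesically convex set.
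\end{abstract}

\section{Introduction}

Electronic densities are concentrated around the nuclei and move with them, which makes optimal transport a natural tool to interpolate between molecular configurations. Exact Wasserstein barycenters~\cite{AC} are expensive already in dimension three. Following work on gaussian mixtures~\cite{CGT,DD}, Dusson, Ehrlacher and Nouaime~\cite{DEN} therefore decompose densities over a dictionary of atoms, and reduce the transport of mixtures to a small linear program and to the transport of single atoms. Their basic requirement is that the dictionary be a geodesic space. They ask for richer atoms than gaussians, and treat in particular Slater-type elliptical distributions. One would like to go further and use atoms with angular structure, such as polarized or multi-lobed densities. A practical dictionary should also have finitely many parameters and should not depend on the orientation of the coordinate axes. This raises the question of which dictionaries meet these three requirements for the Wasserstein metric.

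Two sources of examples are classical. Elliptical distributions with a fixed generator have the same geometry as gaussians~\cite{Gel,Tak}, and transport between radial measures is a one-dimensional problem, see e.g.~\cite{CZ}. Other explicit families come from compatible deformations~\cite{BLL} and from orbits of Lie groups~\cite{Tas}. These works give sufficient conditions. In the negative direction, general location-scatter families are treated as geodesic spaces in~\cite{ABCM,DEN}, but Aldrigo~\cite{Ald} recently gave an example that is not. To our knowledge, the literature contains no classification of rotation-invariant models in which the transport maps may be nonlinear and the number of parameters is arbitrary.

In this article, we give such a classification. Let $d\ge 2$, and let $\A$ be a nonempty set of absolutely continuous measures in the $2$-Wasserstein space of $\R^d$ that is geodesically convex, of finite Hausdorff dimension, and stable under $SO(d)$. Call a measure \emph{connected} if it is equivalent to the Lebesgue measure on a connected open set. We prove the following.
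\begin{enumerate}
\item If the atoms are connected, then either all of them are translates of radial measures, or all of them belong to a single elliptical family (Theorem~\ref{thm:dichotomy}).
\item The rotations of a connected measure lie in a geodesically convex set of finite dimension if and only if this measure is elliptical (Theorem~\ref{thm:elliptical}).
\item With no condition on the supports, $\A$ contains a radial atom from which the optimal map to every other atom is affine on each sphere of the support (Theorem~\ref{thm:general}).
\end{enumerate}

The proof has two parts. Finite dimension gives a linear space of velocities at each atom, and geodesic convexity imposes an infinite sequence of identities on this space. At a radial atom, we then apply these identities to a spherical harmonic of highest degree. They become an infinite system of differential equations in the radius, which forces enough regularity to be solved.

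The article is structured as follows. Section~\ref{sec:prelim} collects standard facts, and Section~\ref{sec:results} states the results. The two parts of the proof occupy Sections~\ref{sec:linear} and~\ref{sec:harmonic}. In Section~\ref{sec:final}, we deduce the theorems and give examples.

\section{Preliminaries on Wasserstein geodesics}\label{sec:prelim}

We refer to~\cite{AGS,Vil} for the facts on optimal transport recalled here. Throughout, $d\ge2$.

\subsection{Optimal maps and tangent spaces}

Let $\mathcal P_2$ be the set of probability measures on $\R^d$ with finite second moment, equipped with the distance $W_2$, and let $\Pac$ be its subset of absolutely continuous measures. For $a\in\Pac$ and $b\in\mathcal P_2$, the optimal map $T_a^b$ is the unique gradient of a convex function that pushes $a$ to $b$. For $v\in L^2(a;\R^d)$, we set
\[
\log_ab:=T_a^b-\Id,\qquad \exp_av:=(\Id+v)\#a .
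\]
The map $\exp_a$ is $1$-Lipschitz, $\log_a$ is continuous, and $\exp_a\log_ab=b$. For $a,b\in\Pac$, the unique geodesic from $a$ to $b$ is $[a,b]_t:=\exp_a(t\log_ab)$, $t\in[0,1]$. It stays in $\Pac$ and depends continuously on $(a,b,t)$.

The tangent space $\Tan_a$ is the closure of $\{\nabla\varphi,\ \varphi\in C_c^\infty(\R^d)\}$ in $L^2(a;\R^d)$. It contains every $\log_ab$. By truncation and mollification, it also contains $\nabla\varphi$ whenever $\varphi$ is locally Lipschitz and $\nabla\varphi$ grows at most linearly. A field $W$ is orthogonal to $\Tan_a$ if and only if ${\rm div}(Wa)=0$. For $\varphi\in C_c^\infty$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\int\varphi\,d(\exp_av-a)=\langle\nabla\varphi,v\rangle_{L^2(a)}+O(\|v\|^2_{L^2(a)}).
\end{equation}

We use two further classical results. By McCann's theorem~\cite{McC}, the functionals
\[
\mathcal U_c(\rho\,dx):=\int(\rho-c\rho^{1-1/d})_+\,dx,\qquad c>0,
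\]
are convex along geodesics. By the Whitney--Glaeser theorem~\cite{Gla,LG}, if $\phi:\Gamma\to\R$ and a Lipschitz map $g:\Gamma\to\R^d$ satisfy $|\phi(y)-\phi(x)-g(x)\cdot(y-x)|\le C|y-x|^2$ on a set $\Gamma\subset\R^d$, then $g$ is the restriction of the gradient of a $C^{1,1}$ function. Here and below, $C^{1,1}$ means defined on $\R^d$ with globally Lipschitz gradient.

\subsection{Short geodesics}

The next lemma is a form of the familiar principle that the Wasserstein space is linear to first order at an absolutely continuous measure.

\begin{lemma}\label{lem:short}
Let $a,b_n,c_n\in\Pac$, $\varepsilon_n\downarrow0$ and $t_n\to t$. If $\varepsilon_n^{-1}\log_ab_n\to v$ and $\varepsilon_n^{-1}\log_ac_n\to w$ in $L^2(a)$, then $\varepsilon_n^{-1}\log_a[b_n,c_n]_{t_n}\to(1-t)v+tw$.
\end{lemma}

\begin{proof}
Consider any maps $Y_n=\Id+\varepsilon_nv+o(\varepsilon_n)$ and $Z_n=\Id+\varepsilon_nw+o(\varepsilon_n)$ in $L^2(a)$, with $v,w\in\Tan_a$. Suppose that $Z_n'\#a=Z_n\#a$ and that the plan $(Y_n,Z_n')\#a$ is optimal. Then $D_n:=(Z_n'-Y_n)/\varepsilon_n$ satisfies $\limsup\|D_n\|\le\|w-v\|$. By~\eqref{eq:taylor}, $\langle\nabla\varphi,D_n\rangle\to\langle\nabla\varphi,w-v\rangle$, and by density $\langle w-v,D_n\rangle\to\|w-v\|^2$. Hence $D_n\to w-v$, that is $Z_n'=Z_n+o(\varepsilon_n)$.

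Apply this to $Y_n=T_a^{b_n}$, $Z_n=T_a^{c_n}$ and $Z_n'=T_{b_n}^{c_n}\circ Y_n$. The map $(1-t_n)Y_n+t_nZ_n'$ pushes $a$ to $[b_n,c_n]_{t_n}$ and equals $\Id+\varepsilon_n((1-t)v+tw)+o(\varepsilon_n)$. A second application, to $\Id$ and this map, gives the result.
\end{proof}

\section{Rotation-invariant dictionaries of atoms}\label{sec:results}

A subset of $\mathcal P_2$ is \emph{geodesically convex} if it contains a geodesic between any two of its elements. This is the assumption made on the atoms in~\cite[Section 3]{DEN}, when their metric is $W_2$.

\begin{assumption}\label{as:main}
The dictionary $\A$ is a nonempty subset of $\Pac$ such that
\begin{itemize}
\item[(a)] $\A$ is geodesically convex;
\item[(b)] $(\A,W_2)$ has finite Hausdorff dimension;
\item[(c)] $Q\#a\in\A$ for all $a\in\A$ and $Q\in SO(d)$.
\end{itemize}
\end{assumption}

Condition (b) holds for every family with a locally H\"older parametrization by a subset of some $\R^k$. Condition (c) concerns the dictionary, and does not ask the atoms to be symmetric.

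\begin{definition}
A measure in $\Pac$ is \emph{radial} if it is invariant under $SO(d)$, and \emph{elliptical} if it is the image of a radial measure by an invertible affine map. It is \emph{connected} if it is equivalent to the Lebesgue measure restricted to a connected open set. The \emph{radial support} of a radial measure is the set $R$ of all $r>0$ such that the sphere $\{|x|=r\}$ lies in its support.
\end{definition}

A connected density may be unbounded or discontinuous, and may vanish on nodal surfaces.

\begin{theorem}\label{thm:dichotomy}
Let $\A$ satisfy Assumption~\ref{as:main}, and suppose that its radial atoms are connected. Then one of the following holds.
\begin{itemize}
\item[(i)] Every atom is a translate of a radial measure.
\item[(ii)] There is a radial atom $a_0$ such that every atom is the image of $a_0$ by a map $x\mapsto Mx+m$, with $M$ symmetric positive definite and $m\in\R^d$.
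\end{itemize}
\end{theorem}

\begin{remark}\label{rem:explicit}
Both cases are explicit. In case (i), the mean $m$ and the quantile function of $|x-m|$ embed $\A$ isometrically as a convex subset of $\R^d\times L^2(0,1)$. In case (ii), the mean and the covariance identify $\A$ isometrically with a geodesically convex set of gaussians~\cite{Gel}. Conversely, a nonempty set of measures of either type satisfies Assumption~\ref{as:main} as soon as its image is convex in this sense, finite-dimensional and stable under rotations.
\end{remark}

\begin{theorem}\label{thm:elliptical}
Let $a\in\Pac$ be connected. The orbit $\{Q\#a,\ Q\in SO(d)\}$ is contained in a geodesically convex subset of $\mathcal P_2$ of finite Hausdorff dimension if and only if $a$ is elliptical.
\end{theorem}

Both results follow from a structure theorem that has no condition on the supports.

\begin{theorem}\label{thm:general}
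Let $\A$ satisfy Assumption~\ref{as:main}. There exist a radial atom $a_0\in\A$, with radial support $R$, and a set $Z$, open and closed in $R$, with the following property. For every $a\in\A$,
\begin{equation}\label{eq:form}
T_{a_0}^a(x)=M(|x|)\,x+m(|x|),\qquad |x|\in R,
\end{equation}
where the symmetric matrix $M$ and the vector $m$ are locally Lipschitz functions on $(0,\infty)$, and
\begin{equation}\label{eq:constraints}
m'=0\ \text{ a.e. on }R,\qquad M'=0\ \text{ a.e. on }Z,\qquad M\text{ is scalar on }R\setminus Z.
\end{equation}
Here ``a.e.'' refers to the law of $|x|$ under $a_0$.
\end{theorem}

\section{Linear structure of finite-dimensional dictionaries}\label{sec:linear}

\subsection{Velocity spaces}

For $a\in\A$, let $E_a\subset\Tan_a$ be the linear span of $\log_a\A$.

\begin{proposition}\label{prop:span}
Let $\A$ satisfy Assumption~\ref{as:main}(a)--(b), let $k$ be its Hausdorff dimension, and let $a\in\A$. Then $\dim E_a=k$. If $p$ is interior, in $E_a$, to the convex hull of $\log_a\A$, then $\varepsilon p$ is interior to $\log_a\A$ for all small $\varepsilon>0$.
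\end{proposition}

\begin{proof}
Take $v_0,\dots,v_n\in\log_a\A$ and $\varepsilon\in(0,1]$. We define a continuous map $\sigma_\varepsilon=\sigma^n_\varepsilon$ from the simplex with $n+1$ vertices to $\A$ by the usual geodesic coning:
\[
\sigma^0_\varepsilon:=\exp_a(\varepsilon v_0),\qquad \sigma^j_\varepsilon\big((1-t)\lambda,t\big):=\big[\sigma_\varepsilon^{j-1}(\lambda),\exp_a(\varepsilon v_j)\big]_t .
\]
By Lemma~\ref{lem:short} and compactness, $\varepsilon^{-1}\log_a\sigma_\varepsilon(\lambda)\to\sum_j\lambda_jv_j$ uniformly as $\varepsilon\to0$.

Suppose that $v_0=0$ and that $v_1,\dots,v_n$ are linearly independent. Choose $\varphi_1,\dots,\varphi_n\in C_c^\infty$ such that the matrix $(\langle\nabla\varphi_i,v_j\rangle)$ is invertible. The map $\Psi(b):=(\int\varphi_i\,d(b-a))_i$ is Lipschitz. By~\eqref{eq:taylor}, $\varepsilon^{-1}\Psi\circ\sigma_\varepsilon$ converges uniformly to an affine bijection onto a simplex of $\R^n$. By Brouwer's theorem, $\Psi(\A)$ has nonempty interior, so that $n\le k$. Thus $\dim E_a\le k$, and equality follows from $\A\subset\exp_aE_a$.

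For the last assertion, choose a $k$-simplex $\Delta\subset E_a$ with $p$ in its interior that lies in the convex hull of some $v_0,\dots,v_n\in\log_a\A$. Choose weights $\lambda(\xi)$, affine in $\xi\in\Delta$, with $\xi=\sum_j\lambda_j(\xi)v_j$. The maps $\xi\mapsto\varepsilon^{-1}\log_a\sigma_\varepsilon(\lambda(\xi))\in E_a$ converge uniformly to the identity, and Brouwer's theorem applies again.
\end{proof}

We call $b\in\A$ \emph{interior} if $0$ is interior to $\log_b\A$ in $E_b$. The map $\log_b\circ\exp_a$ is a homeomorphism from $\log_a\A$ to $\log_b\A$. By invariance of domain, for any $a\in\A$, the atom $b$ is interior if and only if $\log_ab$ is interior to $\log_a\A$. In particular, interior atoms are dense in $\A$.

\subsection{Existence of a radial atom}

Let $\overline\A$ be the closure of $\A$ in $\Pac$. By continuity of geodesics and of $\log_a$, it satisfies Assumption~\ref{as:main} if $\A$ does, with the same dimension.

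\begin{proposition}\label{prop:radial}
Under Assumption~\ref{as:main}, $\A$ contains a radial atom $a_0$ that is interior in $\overline\A$. Every $v\in E_{a_0}$ agrees $a_0$-a.e.\ with the gradient of a $C^{1,1}$ function.
\end{proposition}

\begin{proof}
First, fix $a\in\A$, and let $m_2$ denote the second moment. Let $\mathcal H$ be the closure in $\mathcal P_2$ of
\[
\{b\in\A,\quad m_2(b)\le m_2(a),\quad \mathcal U_c(b)\le\mathcal U_c(a)\ \text{ for all }c>0\}.
\]
It is compact, because the image of this set under $\log_a$ is bounded in $E_a$. The densities $\rho$ in this set are uniformly integrable, since $\int_{\rho\ge(2c)^d}\rho\le2\,\mathcal U_c(a)\to0$ as $c\to\infty$. Hence $\mathcal H\subset\overline\A$. Moreover, $\mathcal H$ is geodesically convex and stable under rotations. The identity
\[
m_2([b,b']_{1/2})=\tfrac12m_2(b)+\tfrac12m_2(b')-\tfrac14W_2^2(b,b')
\]
shows that $m_2$ has a unique minimizer $a_1$ on $\mathcal H$, which is therefore radial. Average an interior point of the convex hull of $\log_{a_1}\overline\A$ over $SO(d)$ to get an invariant interior point $p$. By Proposition~\ref{prop:span}, $a_0:=\exp_{a_1}(\varepsilon p)$ is a radial interior atom of $\overline\A$ for small $\varepsilon$.

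Second, let $v\in E_{a_0}$ be small. Then $\Id\pm v=\nabla\phi_\pm$ $a_0$-a.e., with $\phi_\pm$ convex. Since $E_{a_0}$ is finite-dimensional and rotation-invariant, $v$ is a polynomial of bounded degree on $a_0$-almost every sphere centered at the origin. By continuity, there is a union $\Gamma$ of such spheres, of full measure, with $x\pm v(x)\in\partial\phi_\pm(x)$ for all $x\in\Gamma$. The function $\psi:=\phi_++\phi_-$ has the subgradient $2x$ on $\Gamma$, so it is constant on each of these spheres. Consequently, for $x,y\in\Gamma$ we have $\psi(y)-\psi(x)\le2|y|(|y|-|x|)$, whence $\psi(y)-\psi(x)-2x\cdot(y-x)\le2|y-x|^2$. With $g:=\Id+v$, the convexity of $\phi_\pm$ gives
\[
0\le D(y,x):=\phi_+(y)-\phi_+(x)-g(x)\cdot(y-x)\le2|y-x|^2 .
\]
To see that $g$ is Lipschitz on $\Gamma$, we use
\[
(g(y)-g(x))\cdot(w-y)=D(w,x)-D(w,y)-D(y,x),\qquad x,y,w\in\Gamma.
\]
Taking the three points on one sphere of radius $r$ bounds the oscillation of $g$ there by $Cr$. By equivalence of norms on polynomials of bounded degree, $g$ is Lipschitz on each sphere, uniformly in $r$. Next let $x$ lie on the segment $[0,y]$. The choice $w=x$ bounds the radial component of $g(y)-g(x)$ by $C|y-x|$. Two points $w$ placed symmetrically on the sphere through $y$, at distance $|y-x|$ from $y$, do the same for any tangential component. Thus $g$ is Lipschitz, and the Whitney--Glaeser theorem applies.

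Third, we check that $a_0\in\A$. The set $\log_{a_0}\A$ is dense in a neighborhood of $0$, and by invariance of domain it has interior points arbitrarily close to $0$. It therefore contains both $v$ and $-v$ for some arbitrarily small $v$. By the second step, $(\Id+v)\circ(\Id-v)^{-1}$ is a Lipschitz map of $\R^d$ with symmetric positive Jacobian matrix, so it is optimal. Hence $a_0$ is the midpoint of the two atoms $\exp_{a_0}(\pm v)\in\A$.
\end{proof}

\subsection{Identities satisfied by the velocities}

Write $a:=a_0$ and $E:=E_{a_0}$. Let $P$ be the orthogonal projection of $L^2(a;\R^d)$ onto $\Tan_a$, and $P^\perp:=1-P$. For $v\in E$, let $S_v$ be the multiplication by the bounded symmetric matrix $Dv$. Let $\mathcal B$ be the open ball of center $0$ and radius $\sup R\le\infty$.

\begin{proposition}\label{prop:identities}
For all $v,e\in E$,
\begin{align}
&PS_v(P^\perp S_v)^ne\in E\quad\text{for all }n\ge1,\label{eq:hierarchy}\\
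&PS_ve\ \text{ agrees $a$-a.e.\ with the gradient of a locally Lipschitz function on }\mathcal B.\label{eq:gradient}
\end{align}
\end{proposition}

Formally, the case $n=1$ of~\eqref{eq:hierarchy} says that $E$ is stable under the curvature tensor computed by Otto and Lott~\cite{Otto,Lott}. Property~\eqref{eq:gradient} is not automatic, because $\Tan_a$ may contain fields that are not gradients when the density is very degenerate.

\begin{proof}
We work in $\overline\A$ and write $S:=S_v$. For small $t$, the map $\Phi:=\Id+tv$ is a bi-Lipschitz homeomorphism of $\R^d$, and $b:=\Phi\#a$ is an interior atom. The isometry $\xi\mapsto\xi\circ\Phi$ sends $\Tan_b$ onto $(1+tS)^{-1}\Tan_a$. Let $P_t$ be the orthogonal projection onto this space.

For small $\varepsilon$, the measure $c_\varepsilon:=\exp_a(tv+\varepsilon e)=\exp_b(\varepsilon\,e\circ\Phi^{-1})$ is an atom. The fields $\varepsilon^{-1}\log_bc_\varepsilon$ are bounded in $E_b$. By~\eqref{eq:taylor}, any limit point is the projection of $e\circ\Phi^{-1}$ onto $\Tan_b$. Thus $P_tE\subset E_b\circ\Phi$. Exchanging the roles of $a$ and $b$ gives $P(E_b\circ\Phi)\subset E$, so that $PP_tE\subset E$.

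The space $(1+tS)^{-1}\Tan_a$ is the graph $\{\xi-J_t\xi,\ \xi\in\Tan_a\}$, where
\[
J_t:=t\,(1+tP^\perp SP^\perp)^{-1}P^\perp S\ :\ \Tan_a\to\Tan_a^\perp .
\]
On $\Tan_a$, we therefore have $PP_t=(1+J_t^*J_t)^{-1}$. As $E$ is finite-dimensional, it is stable under
\[
J_t^*J_t=t^2PS\,(1+tP^\perp SP^\perp)^{-2}P^\perp S .
\]
Expanding in powers of $t$ proves~\eqref{eq:hierarchy}.

It also follows that $e-J_te\in P_tE$, so $e-J_te=\xi\circ\Phi$ for some $\xi\in E_b$. The field $\xi$ is the gradient of a difference $\phi$ of convex functions. These are finite on $\Phi(\mathcal B)$, which is an open subset of the convex hull of the support of $b$. Then
\[
\nabla(\phi\circ\Phi)=(1+tS)(e-J_te)=e+tPSe-tPSJ_te .
\]
The first and last terms lie in $E$ by~\eqref{eq:hierarchy}, and~\eqref{eq:gradient} follows.
\end{proof}

\section{Velocities at a radial atom}\label{sec:harmonic}

We call $(a,E)$ an \emph{admissible pair} if $a=\rho\,dx$ is a finite radial measure with finite second moment, and $E\subset L^2(a;\R^d)$ is a finite-dimensional rotation-invariant space of gradients of $C^{1,1}$ functions satisfying~\eqref{eq:hierarchy} and~\eqref{eq:gradient}. The aim of this section is the following result.

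\begin{proposition}\label{prop:admissible}
Let $(a,E)$ be admissible, and let $R$ be the radial support of $a$. There is a set $Z$, open and closed in $R$, such that every field in $E$ has the form $M(|x|)x+m(|x|)$ for $|x|\in R$, with $M$ and $m$ as in Theorem~\ref{thm:general}.
\end{proposition}

We use repeatedly that the derivative of an absolutely continuous function vanishes a.e.\ on each of its level sets.

\subsection{Spherical harmonics}

We complexify all spaces and extend the dot product bilinearly. Property~\eqref{eq:hierarchy} is polynomial in $v$ and~\eqref{eq:gradient} is bilinear, so both remain true. Set
\[
r=|x|,\quad s=r^2/2,\quad z=x_1+ix_2=|z|e^{i\vartheta},\quad y=(x_3,\dots,x_d),\quad \eta=\nabla z .
\]
Note that $\eta\cdot\eta=0$, $\eta\cdot\bar\eta=2$ and $\eta\cdot x=z$. A field $W$ has \emph{weight} $w$ if $W(Q_\theta x)=e^{iw\theta}Q_\theta W(x)$ for the rotations $Q_\theta$ of the $(x_1,x_2)$-plane. The projection $P$ commutes with $O(d)$, and the weight of $S_vW$ is the sum of those of $v$ and $W$.

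For $l\ge0$, let $F_l$ be the space of fields in $E$ of the form $\nabla(f(s)z^l)$ with $fz^l\in C^{1,1}$. We call $f$ the \emph{profile}. Averaging potentials against matrix coefficients of $SO(d)$ shows that $E$ is spanned by the rotations of the spaces $F_l$ and of their complex conjugates. If $d\ge3$, the harmonic polynomials of degree $l$ form an absolutely irreducible real representation. In that case $F_l$ is spanned by fields with real profiles, and $z^l$ may be replaced by any homogeneous harmonic polynomial of degree $l$.

Let $L$ be the largest $l$ with $F_l\ne0$. All weights in $E$ lie in $[-L,L]$. If $E=0$ or $L=0$, Proposition~\ref{prop:admissible} holds with $Z=\emptyset$, so we assume $L\ge1$.

Set $t=\log r$ and $\mu(t)=r^2\rho$. A dot denotes $d/dt$, and in this section a prime denotes $d/ds$. Let $W$ be a field of weight $w$ that is equivariant under $O(d-2)$ and polynomial of bounded degree on spheres. We define its \emph{components} $(U,V,\Theta)(t)$ by requiring that, at $y=0$,
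\[
W\cdot\eta=z\,e^{iw\vartheta}U,\qquad W\cdot\bar\eta=\bar z\,e^{iw\vartheta}V,\qquad \partial_jW_j=e^{iw\vartheta}(U+\Theta)\quad(j\ge3).
\]
The component $\Theta$ plays no role if $d=2$. If $PW=0$, the equation ${\rm div}(\rho W)=0$ is a differential equation in $r$ with values in a finite-dimensional space of functions on the sphere. We may thus evaluate it at $y=0$. We find that $\mu(U+V)$ is locally absolutely continuous on $\R$, with
\begin{equation}\label{eq:flux}
\frac{d}{dt}\big[\mu(U+V)\big]=-\mu\big[w(U-V)+2(d-2)(U+\Theta)\big].
\end{equation}

The field $v=\nabla(fz^L)=f'z^Lx+Lfz^{L-1}\eta$ has components $(A,B,0)$, where
\begin{equation}\label{eq:AB}
A=f'r^L,\qquad B=A+2Lfr^{L-2},\qquad 2H:=\dot A+(L+2)A=\dot B+(2-L)B .
\end{equation}
Differentiating $v$ along $W$ shows that $S_v$ multiplies $\Theta$ by $A$, and acts on $(U,V)$ through
\begin{equation}\label{eq:matrix}
\mathsf S=\begin{pmatrix}H&H-(L+1)A\\ H+(L-1)B&H\end{pmatrix}.
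\end{equation}
The functions $A$ and $B$ are locally Lipschitz. Since $Dv$ is bounded, so are $H$, $A$ and $(L-1)B$.

\subsection{The harmonic of highest degree}

Let $F$ be $F_L$ if $d=2$, and its subspace of fields with real profiles if $d\ge3$. For $v\in F$, set $K:=P^\perp S_v\bar v$.

We claim that $K$ is the component of $S_v\bar v$ along the rotation field $\partial_\vartheta$. This component has weight zero, so it is orthogonal to $\Tan_a$. If $d=2$, the remaining part is radial, hence tangent. If $d\ge3$, the field $S_v\bar v+S_{\bar v}v=\nabla(v\cdot\bar v)$ is tangent and has no component along $\partial_\vartheta$. The field $S_v\bar v-S_{\bar v}v$ changes sign under all reflections of the $(x_1,x_2)$-plane, so it is parallel to $\partial_\vartheta$. This proves the claim. Computing $\bar v\cdot S_v\partial_\vartheta$, we obtain at $y=0$
\begin{equation}\label{eq:N}
K=\tfrac i2N\,\partial_\vartheta,\qquad N:=(L+1)|A|^2+(L-1)|B|^2 .
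\end{equation}
Thus $K$ has components $\frac N2(-1,1,1)$.

The bilinear map $(v,e)\mapsto P^\perp S_ve$ is antisymmetric, so $\bar K=-K$. The derivative of $\|K\|^2$ in a direction $e\in F$ is therefore $-4\,{\rm Re}\int S_vK\cdot\bar e\,da$. By~\eqref{eq:hierarchy}, $PS_vK$ lies in $E$. It has weight $L$, so it lies in $F_L$. For $d\ge3$, its profile is real, since $v$ and $K$ are invariant under complex conjugation composed with the reflection of $x_2$. Hence $PS_vK\in F$.

From now on, \emph{$v$ maximizes $\|K\|^2$ on the unit sphere of $F$}. Then
\[
-2PS_vK=\kappa v,\qquad \kappa=2\|K\|^2\ge0 .
\]
The field $W:=-2P^\perp S_vK=-2S_vK-\kappa v$ has components
\begin{equation}\label{eq:UV}
U=\big((L+1)N-\kappa\big)A,\qquad V=\big((L-1)N-\kappa\big)B,\qquad\Theta=-NA .
\end{equation}
The field $S_v^nW$ has weight $(n+1)L$, and $E$ has no weight above $L$. By~\eqref{eq:hierarchy} and induction, $PS_v^nW=0$ for all $n\ge0$. Set $(U_n,V_n)^T:=\mathsf S^n(U,V)^T$ and $p_n:=\mu(U_n+V_n)$. Then~\eqref{eq:flux} reads
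\begin{equation}\label{eq:system}
\dot p_n=-\mu\big[(n+1)L\,(U_n-V_n)+2(d-2)(U_n-NA^{n+1})\big],\qquad n\ge0 .
\end{equation}

\begin{lemma}\label{lem:ode}
If $\kappa>0$, then $U=V=0$ a.e.\ on $\{\mu>0\}$.
\end{lemma}

\begin{proof}
From~\eqref{eq:matrix} and~\eqref{eq:UV},
\begin{gather}
U_{n+1}-V_{n+1}=-(L+1)AV_n-(L-1)BU_n,\label{eq:diff}\\
p_{n+1}=2Hp_n+\mu\big((L-1)BU_n-(L+1)AV_n\big),\label{eq:rec}\\
p_1=2Hp_0+2\kappa\mu AB.\label{eq:p1}
\end{gather}
Let $\mathcal O$ be the open set where $(p_0,p_1)\ne(0,0)$.

\medskip\noindent\emph{Step 1: the conclusion holds outside $\mathcal O$.}
By the Cayley--Hamilton theorem, all $p_n$ vanish a.e.\ outside $\mathcal O$, and so do all $\dot p_n$. Suppose that $\mu>0$ and $(U,V)\ne0$ at such a point. Then $U_n=-V_n=\lambda^nU$ for some $\lambda$, and
\[
\big((n+1)L+d-2\big)\lambda^nU=(d-2)NA^{n+1},\qquad n\ge0.
\]
The case $n=0$ gives $(d-2)NA\ne0$. Then $((n+1)L+d-2)(\lambda/A)^n$ is a nonzero constant, which is impossible.

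It remains to show that $\mathcal O$ is empty. Suppose that $J$ is one of its components.

\medskip\noindent\emph{Step 2: $\mu$, $A$ and $B$ are real-analytic on $J$.}
Near a point where $p_0\ne0$, we have $\mu=p_0/(U+V)$. The Lipschitz function $U+V$ cannot vanish there, because $\mu$ is locally integrable. Then~\eqref{eq:p1} determines $H$.

At a point where $p_0=0\ne p_1$, the same integrability argument applied to~\eqref{eq:p1} gives $AB\ne0$. In~\eqref{eq:rec} with $n=1$, write $2\mu U_1=p_1+\mu(U_1-V_1)$ and $2\mu V_1=p_1-\mu(U_1-V_1)$, and use~\eqref{eq:diff}. Together with~\eqref{eq:p1}, this is a linear system for $(H,\mu)$ whose determinant at the point is $-4\kappa ABp_1\ne0$.

In both cases, $(H,\mu)$ is locally a real-analytic function of $(A,B,p_0,p_1,p_2)$. By~\eqref{eq:AB} and~\eqref{eq:system}, these five functions solve a real-analytic differential equation. This proves the claim, and $\mu>0$ on $J$.

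\medskip\noindent\emph{Step 3: endpoints of $J$.}
At a finite endpoint of $J$, we have $p_0=p_1=0$. We claim that there
\begin{equation}\label{eq:ends}
AB=0,\qquad\text{and moreover}\quad A=(L-1)B=0\quad\text{if }d=2 .
\end{equation}
If $AB\ne0$, then~\eqref{eq:p1} bounds $\mu$ by $C(|p_0|+|p_1|)$ near the endpoint. By~\eqref{eq:system}, $|\dot p_0|+|\dot p_1|\le C(|p_0|+|p_1|)$, which contradicts Gronwall's lemma. Next, with $\sigma:=(L+1)A+(L-1)B$, equation~\eqref{eq:rec} gives $\sigma\mu U=p_1+((L+1)A-2H)p_0$. If $\sigma\ne0$, this bounds $\mu(|U|+|V|)$ by $C(|p_0|+|p_1|)$, and for $d=2$ we reach the same contradiction. Finally, $\sigma=AB=0$ implies $A=(L-1)B=0$.

\medskip\noindent\emph{Step 4: degenerate cases.}
If $A\equiv0$ on $J$, then $H=U=0$ and $\dot p_0=Lp_0$. Hence $J=\R$ and $p_0=cr^L$ with $c\neq0$. Also $|V|\le C|B|\le C'r^{L-2}$ by~\eqref{eq:AB}. So $\rho$ is bounded below on $\R^d$, which is absurd.

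Thus $A\not\equiv0$. The sequences $(n^j\lambda^n)_{n\ge2}$ with $\lambda\ne0$ are linearly independent. The term $NA^{n+1}$ in~\eqref{eq:system} must therefore be cancelled by the others, so that
\begin{equation}\label{eq:third}
\text{if }d\ge3,\text{ then $A$ is an eigenvalue of $\mathsf S$ on $J$, and }(U_1,V_1)\not\equiv0 .
\end{equation}

Suppose that $\mathsf S$ has the double eigenvalue $H$ throughout $J$. Then one of its off-diagonal entries vanishes identically. By~\eqref{eq:AB}, one of the following holds, with $c\ne0$:
\[
A=cr^L,\ H=(L+1)A;\qquad A=cr^{-L-2},\ H=0;\qquad H=-(L-1)B=cr^{-L}.
\]
Since $A$ and $H$ are bounded, $J$ has a finite endpoint. For $d=2$, this contradicts~\eqref{eq:ends}. For $d\ge3$, \eqref{eq:third} gives $A=H$, which leaves only the third case. But then $AB\ne0$ at the endpoint.

In particular $B\not\equiv0$. We now work on a subinterval of $J$ where $AB\ne0$, the two eigenvalues are distinct, and each of them is either identically zero or nowhere zero. Identities between $A$, $B$ and their conjugates found there extend to $J$ by analyticity.

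\medskip\noindent\emph{Step 5: the eigenvalue equations.}
The vector $(1-\delta,1+\delta)$ is an eigenvector of $\mathsf S$ for $\lambda$ if and only if
\begin{equation}\label{eq:eigen}
2H=(1-\delta)\lambda+(L+1)(1+\delta)A=(1+\delta)\lambda-(L-1)(1-\delta)B .
\end{equation}
By~\eqref{eq:AB}, this is equivalent to
\begin{equation}\label{eq:eigen2}
\dot A+A-(L+1)\delta A=(1-\delta)\lambda,\qquad \dot B+B-(L-1)\delta B=(1+\delta)\lambda .
\end{equation}

Suppose first that $(U_1,V_1)\equiv0$. Then $d=2$ by~\eqref{eq:third}. Equation~\eqref{eq:diff} gives $AB((L^2-1)N-L\kappa)=0$. So $L\ge2$, $N$ is a positive constant, $U=\kappa A/(L-1)$ and $V=-\kappa B/(L+1)$. By~\eqref{eq:ends}, $J=\R$. By~\eqref{eq:p1}, $U+V\ne0$ wherever $AB\neq0$. Hence~\eqref{eq:eigen2} holds with $\lambda=0$ and $\delta=(V-U)/(V+U)$, and it gives $A^{L-1}=cr^2B^{L+1}$ with $c\ne0$. As $t\to\infty$, it follows that $B\to0$ and that $|A|$ has a positive limit. But then $\delta\to-1$ and $\dot A/A\to-L-2$, a contradiction.

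Thus $(U,V)$ has a nonzero component $(U_*,V_*)$ along the eigenspace of some eigenvalue $\lambda\ne0$. For any such eigenvalue, the coefficient of $n\lambda^n$ in~\eqref{eq:system} gives
\begin{equation}\label{eq:largen}
(U_*+V_*)\dot\lambda=L(V_*-U_*)\lambda .
\end{equation}
Hence $U_*+V_*\ne0$, the eigenvector can be written as $(1-\delta,1+\delta)$, and $\lambda=\zeta^L$ with $\dot\zeta=\delta\zeta$. Integrating~\eqref{eq:eigen2} yields constants $c_\pm$ such that
\[
A=\lambda\Big(1+\frac{c_+\zeta}{r}\Big),\qquad B=\lambda\Big(1+\frac{c_-}{r\zeta}\Big).
\]
Set $\alpha:=(L+1)c_+r\zeta$ and $\beta:=(L-1)c_-r/\zeta$. Then $\dot\alpha=(1+\delta)\alpha$, $\dot\beta=(1-\delta)\beta$, and $\alpha\beta/r^2$ is constant. Equation~\eqref{eq:eigen} becomes
\begin{equation}\label{eq:nu}
\nu:=\frac{2H-2\lambda}{\lambda}=(1+\delta)\Big(L+\frac{\alpha}{r^2}\Big)=-(1-\delta)\Big(L+\frac{\beta}{r^2}\Big).
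\end{equation}
The last equality says that $\dot\alpha+\dot\beta+2Lr^2=0$. So, for a constant $c_0$,
\begin{equation}\label{eq:integral}
\alpha+\beta+Lr^2=c_0 .
\end{equation}

\medskip\noindent\emph{Step 6: $(U,V)$ is not an eigenvector for $\lambda$.}
Otherwise, by~\eqref{eq:UV},
\begin{equation}\label{eq:direction}
(1+\delta)\big((L+1)N-\kappa\big)A=(1-\delta)\big((L-1)N-\kappa\big)B .
\end{equation}
By~\eqref{eq:integral}, $\zeta$ and $\bar\zeta$ are restrictions of algebraic functions of $r$. Continue both along a path to infinity in the complex $r$-plane; the identity~\eqref{eq:direction} persists. One of $\alpha,\beta$ is equivalent to $-Lr^2$ and the other is bounded. There are therefore two possible behaviors:
\[
\begin{array}{lllll}
\text{(I)}&|\zeta|\asymp|r|,&\delta\to1,&A/\lambda\to\frac1{L+1},&B/\lambda\to1;\\[3pt]
\text{(II)}&|\zeta|\asymp|r|^{-1},&\delta\to-1,&A/\lambda\to1,&B/\lambda\to-\frac1{L-1}\qquad(L\ge2).
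\end{array}
\]
The same alternative holds for the continuation of $\bar\zeta$. If both are of type (I), then $N=(L+1)A\bar A+(L-1)B\bar B\to\infty$. If both are of type (II), then $N\to0$. If the types differ, then $\lambda\bar\lambda$ is bounded and $N/(\lambda\bar\lambda)\to1-1=0$, so again $N\to0$. Divide~\eqref{eq:direction} by $\lambda(1+|N|)$. In every case, one side tends to zero and the other stays away from zero, since $\kappa>0$. This is a contradiction.

\medskip\noindent\emph{Step 7: the second eigenvalue.}
The other eigenvalue is $\tilde\lambda=2H-\lambda=\lambda(1+\nu)$, with $\nu\ne0$ and eigenvector $(1-\delta,-1-\delta)$. By Step~6, either $\tilde\lambda\equiv0$ or~\eqref{eq:largen} applies to it. In both cases $\delta\,d\tilde\lambda/dt=L\tilde\lambda$, that is
\begin{equation}\label{eq:second}
\delta\dot\nu=L(1-\delta^2)(1+\nu).
\end{equation}
Set $\Delta:=\alpha-\beta$. By~\eqref{eq:nu}, $(1+\delta)\Delta=-2(\beta+Lr^2)$ and $(1-\delta)\Delta=2(\alpha+Lr^2)$. Hence
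\[
(1-\delta^2)\Delta=2r^2\nu\ne0,\qquad \nu\Delta=-2\big(\alpha\beta/r^2+Lc_0\big),
\]
and $\nu\Delta$ is a nonzero constant. Thus~\eqref{eq:second} becomes $-\delta\dot\Delta=2Lr^2(1+\nu)$. On the other hand, $\dot\Delta=\Delta+\delta(\alpha+\beta)$ and $\delta\Delta=-\alpha-\beta-2Lr^2$ give
\[
-\delta\dot\Delta=2Lr^2+(1-\delta^2)(\alpha+\beta)=2Lr^2+2r^2\nu\,(\alpha+\beta)/\Delta .
\]
It follows that $\alpha+\beta=L\Delta$, or $(L-1)\alpha=(L+1)\beta$.

If $L\ge2$, then $\alpha$ and $\beta$ are constant multiples of $r$, which contradicts~\eqref{eq:integral}. If $L=1$, then $\det(\mathsf S-A)=A^2\ne0$, so $d=2$ by~\eqref{eq:third}. Moreover $\beta=0$, $\alpha=c_0-r^2$ and $c_0\ne0$, which gives
\[
A=\frac{c_0^2-r^4}{4c_+r^3}\quad\text{on }J .
\]
Since $A$ is bounded, both endpoints of $J$ are finite. But this function has at most one positive zero, which contradicts~\eqref{eq:ends}. Hence $\mathcal O$ is empty.
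\end{proof}

\begin{corollary}\label{cor:degree}
We have $L\le2$. If $L=1$, every profile $f$ in $F_1$ satisfies $f'=0$ $a$-a.e. If $L=2$, the profile $f$ of the maximizer $v$ satisfies $f'=0$ $a$-a.e., and $|f|$ takes exactly one nonzero value on $R$.
\end{corollary}

\begin{proof}
If $\kappa=0$, then $K=0$ for every field in $F$. By~\eqref{eq:N}, $A=(L-1)B=0$ $a$-a.e.\ for each of them. Thus $L=1$ and $f'=0$ $a$-a.e.

Let $\kappa>0$. By Lemma~\ref{lem:ode} and~\eqref{eq:UV}, $AB=0$ $a$-a.e. On the set where $A\ne0$, we have $B=0$ and $(L+1)^2|A|^2=\kappa$, whereas~\eqref{eq:AB} gives $\dot A=-(L+2)A$ a.e. This set is therefore $a$-null. Hence $A=H=0$ and $\dot B=(L-2)B$ $a$-a.e. On the set where $B\ne0$, which has positive measure, $(L-1)^2|B|^2=\kappa$. This forces $L=2$. Finally $|4f|^2=|B|^2\in\{0,\kappa\}$ on $R$, by continuity.
\end{proof}

\subsection{The case of degree two}

Assume $L=2$, and let $v$ and $f$ be as in Corollary~\ref{cor:degree}. The set $Z_v$ of radii in $R$ where $f\ne0$ is open and closed in $R$, and
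\[
S_vW=2f\,(W\cdot\eta)\,\eta\qquad a\text{-a.e.}
\]
Let $\chi$ be the multiple of $|f|^2$ that equals $1$ on $Z_v$. It is bounded, $|\nabla\chi|\le C/r$, and $\nabla\chi=0$ $a$-a.e. For $\varphi\in C_c^\infty$, we thus have $\chi\nabla\varphi=\nabla(\chi(\varphi-\varphi(0)))\in\Tan_a$. So multiplication by $\chi$ commutes with $P$.

\begin{lemma}\label{lem:two}
Let $\nabla(gz^l)\in F_l$. Then, $a$-a.e.\ on $Z_v$, we have $g''=0$ if $l=0$, and $g'=0$ if $l\in\{1,2\}$.
\end{lemma}

\begin{proof}
All identities between fields or profiles below hold $a$-a.e. We start with two observations. First,
\begin{equation}\label{eq:null}
P(\psi\eta)=0\ \Longrightarrow\ \psi=0 .
\end{equation}
Indeed, $\rho\psi$ is integrable and $\partial_{\bar z}(\rho\psi)=0$, so its Fourier transform vanishes. Second, let $W=(P^\perp S_v)^ne$, with $e\in E$ and $n\ge1$, have weight at least $1$. By~\eqref{eq:hierarchy}, $PS_vW$ lies in $E$ and has weight at least $3$, so it vanishes. By~\eqref{eq:null}, $fW\cdot\eta=0$. Since $W=\chi W$, we obtain
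\begin{equation}\label{eq:Weta}
W\cdot\eta=0 .
\end{equation}

\medskip\noindent\emph{Step 1: $(fg')'=0$ for $l=0,1,2$.}
Take $e=\nabla(gz^l)$. The field $S_ve=2fg'z^{l+1}\eta$ transforms under rotations like $z^{l+2}$. By~\eqref{eq:gradient} and averaging, $PS_ve=\nabla(\gamma(s)z^{l+2})$ with $\gamma$ locally Lipschitz. Applied to $W=P^\perp S_ve$, equation~\eqref{eq:Weta} gives $\gamma'=0$. Then $W=(2fg'-(l+2)\gamma)z^{l+1}\eta$, which vanishes by~\eqref{eq:null}. Hence $fg''=(fg')'=0$. This settles $l=0$.

\medskip\noindent\emph{Step 2: $l=1$, or $l=2$ and $d\ge3$.}
Let $q=|y|^2$. If $l=1$, take $e=\nabla(g\bar z)$, after replacing $g$ by $\bar g$ when $d=2$. If $l=2$, take $e=\nabla\big(g\,((d-2)|z|^2-2q)\big)$. Then $e\in E$ has weight $l-2$, and $e\cdot\eta=z^{l-1}(k_0+k_1q)$, where
\[
(k_0,k_1)=\big(2(sg'+g),\,-g'\big)\ \text{ if }l=1,\qquad (k_0,k_1)=\big(2(d-2)(sg'+g),\,-d\,g'\big)\ \text{ if }l=2 .
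\]
The potential of $PS_ve$ can be taken of weight $l$, invariant under $O(d-2)$, and of spherical degree at most $l+2$. It is thus $z^l(\gamma_0(s)+\gamma_1(s)q)$ with $\gamma_0,\gamma_1$ locally Lipschitz. Terms involving $y$ are absent if $d=2$. By~\eqref{eq:Weta}, $\gamma_0'=\gamma_1'=0$, so that
\[
P^\perp S_ve=z^{l-1}(b_0+b_1q)\,\eta-2\gamma_1z^l\,(0,0,y),\qquad b_j:=2fk_j-l\gamma_j .
\]
The divergence equation for this field is
\[
(\rho b_0)'-2(d-2)\gamma_1\rho+q\,\big(\rho(b_1-2\gamma_1)\big)'=0 ,
\]
in the sense of distributions for $s\in(0,\infty)$.

If $d\ge3$, then $\rho(b_1-2\gamma_1)$ is constant. If this constant were nonzero, $\rho$ would be positive a.e., and $(b_1-2\gamma_1)'=0$ would make $\rho$ constant on $\R^d$. So $b_1=2\gamma_1$, that is $\gamma_1=2fk_1/(l+2)$. By Step~1, $b_0'=8fg'$ if $l=1$, and $b_0'=8(d-2)fg'$ if $l=2$. In all cases,
\[
(\rho b_0)'=-\theta\,b_0'\,\rho,\qquad \theta=\frac{d-2}6\ \text{ if }l=1,\qquad\theta=\frac d8\ \text{ if }l=2 .
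\]
Consider a component of the open set $\{\rho b_0\ne0\}$. There $\rho>0$ a.e., so $b_0$ is affine in $s$ by Step~1. It has no zero, because $\rho$ is locally integrable, and $\rho b_0=c\,b_0^{-\theta}$ with $c\ne0$. This cannot tend to zero at a finite endpoint, so the component is unbounded and $\rho\ge c's^{-1-\theta}$ for large $s$, with $c'>0$. Since $1+\theta\le d/2$, this contradicts the finiteness of $a$. Hence $b_0=0$ $a$-a.e., and $fg'=0$.

\medskip\noindent\emph{Step 3: $l=d=2$.}
Take $e=\nabla(\bar g\bar z^2)$, and set $G:=2sg'+4g$, so that $e\cdot\eta=\bar G\bar z$. The field $S_ve$ has weight zero. Thus $P^\perp S_ve$ is its angular part $2if\bar G\,\partial_\vartheta$, and
\[
X:=S_vP^\perp S_ve=-4f^2\bar G\,z\eta .
\]
By~\eqref{eq:Weta}, $P^\perp X\cdot\eta=0$. In the plane, this means that $P^\perp X$ is a multiple of $\eta$, so it vanishes by~\eqref{eq:null}. Then $X\in F_2$ by~\eqref{eq:hierarchy}. As $X\cdot\eta=0$, its profile has zero derivative and equals $-2f^2\bar G$. So $G'=0$ on $Z_v$, while $G'=6g'$ there by Step~1.
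\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:admissible}]
A field of degree $0$ equals $g'(s)x$. If $Y$ is a homogeneous harmonic polynomial of degree $1$ or $2$, then $\nabla(gY)=g\nabla Y$ wherever $g'=0$. On each such sphere, this field is respectively constant, or linear with a symmetric matrix. It therefore suffices to find $Z$ such that $g'=0$ $a$-a.e.\ in degrees $1$ and $2$, $g=0$ on $R\setminus Z$ in degree $2$, and $g''=0$ $a$-a.e.\ on $Z$ in degree $0$.

We argue by induction on $\dim E$. If $L\le1$, Corollary~\ref{cor:degree} allows $Z=\emptyset$. If $L=2$, Lemma~\ref{lem:two} gives the required properties on $Z_v$. Since $\chi$ commutes with $P$, the measure $(1-\chi)a$ and the restriction of $E$ to it form an admissible pair. Its dimension is smaller, because $v$ restricts to zero. We take for $Z$ the union of $Z_v$ and of the set provided by the induction hypothesis.
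\end{proof}

\section{Classification and examples}\label{sec:final}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By Propositions~\ref{prop:radial} and~\ref{prop:identities}, $(a_0,E_{a_0})$ is admissible. Since $T_{a_0}^a-\Id\in E_{a_0}$ for every $a\in\A$, Proposition~\ref{prop:admissible} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
The atom $a_0$ of Theorem~\ref{thm:general} is connected, so the law of $|x|$ is equivalent to the Lebesgue measure on an interval. Hence $Z=\emptyset$ or $Z=R$, and $m$ is constant on $R$. If $Z=\emptyset$, then $M$ is scalar, which gives (i). If $Z=R$, then $M$ is constant. It is positive semidefinite by monotonicity and invertible by absolute continuity, which gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:elliptical}]
The invertible affine images of an elliptical measure form a geodesically convex set of dimension $d(d+3)/2$~\cite{Gel}.

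Conversely, let $\mathcal C$ be a geodesically convex set of finite dimension that contains the orbit of $a$. Geodesics in $\Pac$ are unique, so $\A:=\Pac\cap\bigcap_{Q\in SO(d)}Q\#\mathcal C$ satisfies Assumption~\ref{as:main}, and it contains $a$. Write $a=T\#a_0$ as in Theorem~\ref{thm:general}, with $a_0=\rho\,dx$. The measure $a_0$ need not be connected, and we must control $M$ and $m$ across the radii where $\rho=0$.

For $r\in R$, let $C_r:=\{M(r)x+m(r),\ |x|\le r\}$. The map $T$ is monotone, so $M(r)\ge0$. The sets $C_r$ increase with $r$: if $|x|=r<r'$ and $\xi$ is a unit vector, choose $\tau>0$ with $|x+\tau\xi|=r'$, and note that $T(x+\tau\xi)\cdot\xi\ge T(x)\cdot\xi$. Extend $C_r$ to $I:=(\inf R,\sup R)$ by interpolating its support function $h(r,\xi)$ linearly across the gaps of $R$. For $r\in I$, we have $a(C_r)=a_0(|x|\le r)\in(0,1)$. In particular, $C_r$ has nonempty interior.

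The map $G(r,\xi):=\nabla_\xi h(r,\xi)$, $|\xi|=1$, parametrizes the boundaries $\partial C_r$. It is locally Lipschitz, and its Jacobian is a positive multiple of $\partial_rh$. A point that lies on two different boundaries $\partial C_r$ lies on one with $r$ rational, so such points form a null set. With $I_0:=\{r\in I,\ \rho=0\}$, the set $\bigcup_{r\in I_0}\partial C_r$ is therefore $a$-null.

Let $\Omega$ be a connected open set on which $a$ is equivalent to the Lebesgue measure. By the area formula, for a.e.\ $r\in I_0$ we have $\partial_rh(r,\xi)=0$ on the open set of $\xi$ such that $G(r,\xi)\in\Omega$. This set is nonempty, because $\Omega$ is connected and $0<a(C_r)<1$. For a.e.\ $r$, the function $\partial_rh(r,\cdot)$ is real-analytic on the sphere. So it vanishes identically for a.e.\ $r\in I_0$.

For $r\in R$, the odd and even parts of $h(r,\cdot)$ are $m(r)\cdot\xi$ and $r|M(r)\xi|$. By~\eqref{eq:constraints} on $I\setminus I_0$, and by the previous paragraph on $I_0$, the odd part has zero derivative a.e.\ on $I$, and the logarithmic derivative of the even part does not depend on $\xi$. Hence, on $R$, $m$ is constant and $M(r)=c(r)M_0$ for a scalar $c(r)$ and a fixed positive definite matrix $M_0$. Thus $a$ is an affine image of a radial measure.
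\end{proof}

\subsection{Role of the assumptions}

Rotation invariance cannot be dropped, since a single geodesic is a convex set of dimension one. Finite dimension cannot be dropped either, as $\Pac$ itself shows. Among singular measures, those of the form $\frac1n\sum_{i=1}^n\delta_{x_i}$, with $n$ fixed, form a convex rotation-invariant set of dimension $nd$. The next example shows that connectedness is needed in Theorems~\ref{thm:dichotomy} and~\ref{thm:elliptical}, and that $Z$ can be a proper nonempty subset of $R$.

\begin{example}
Let $b$ be uniform on $\{|x|<1\}$, let $c$ be uniform on $\{2<|x|<3\}$, and set $a_\Sigma:=\frac12\Sigma^{1/2}\#b+\frac12c$. Let $\Sigma$ range over a small ball around the identity for the Wasserstein metric on covariance matrices. This metric is Riemannian~\cite{Tak}, so the ball is convex. Let $M$ be the optimal linear map between the inner parts of two such measures. Choose a smooth cutoff $\varphi$ equal to $1$ on $\{|x|\le3/2\}$ and to $0$ on $\{|x|\ge2\}$. As $M$ is close to the identity, $\frac12|x|^2+\frac12\varphi(x)\,x\cdot(M-\Id)x$ is convex. Its gradient is the optimal map between the two measures, so the family $(a_\Sigma)$ satisfies Assumption~\ref{as:main}. Its atoms are not elliptical unless $\Sigma$ is scalar.
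\end{example}

\subsection{Application in quantum chemistry}

In $\R^3$, consider the densities proportional to
\[
x_1^2\,e^{-|x|}\qquad\text{and}\qquad e^{-|x-p|}+e^{-|x+p|},\quad p\ne0 .
\]
The first is the density of a $2p$ orbital, and the second is a two-center Slater mixture. Both are connected. Neither is elliptical: the first vanishes exactly on a plane, and the second has exactly two cusps. By Theorem~\ref{thm:elliptical}, no finite-dimensional dictionary that is a geodesic space for $W_2$ contains all orientations of either density, however many parameters are added.

More generally, for connected atoms under Assumption~\ref{as:main}, Theorem~\ref{thm:dichotomy} leaves a choice between varying the radial profile and varying the ellipsoidal shape. In both cases, the distances between atoms are explicit by Remark~\ref{rem:explicit}. Any further angular structure has to come from the mixture, or from a different metric on the atoms, as in~\cite[Section 5]{DEN}. These conclusions concern the full rotation group of the ambient space. They do not cover $n$-body dictionaries on $\R^{3n}$ that are only stable under simultaneous rotations of the particles.

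\end{document}
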